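# RECOGNIZING INTEGRAL FAMILIES OF POLYHEDRA OVER LATTICES OF BOUNDED CODIMENSION MODULO TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an integral matrix $A$ and a lattice $\mathcal L$ of right-hand sides, we ask whether $Ax\le b$ defines an integral polyhedron for every $b\in\mathcal L$. We show that this can be decided in polynomial time whenever the codimension of $\mathcal L$ modulo 2 is bounded. This covers all lattices of odd index and all lattices defined by a fixed number of equations and congruences with arbitrary moduli. The dimension, the number of constraints and the subdeterminants are unrestricted. Total dual integrality for all $b\in\mathcal L$ can be decided in polynomial time whenever the ordinary codimension of $\mathcal L$ is bounded. We also compute the largest full rank lattice of right-hand sides that yields only integral polyhedra, in polynomial time if its codimension modulo 2 is bounded. For unrestricted lattices both decision problems are coNP-hard.

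*Key words and phrases.* Integral polyhedra, lattices, total unimodularity, total dual integrality, mixed integer programming.

## 1. Introduction

For a matrix $A\in\mathbb Z^{m\times n}$ and a vector $b\in\mathbb Z^m$ let

$$P_b=\{x\in\mathbb R^n: Ax\le b\}.$$

We assume throughout that $A$ has rank $n$. This can be arranged by a unimodular change of variables and the deletion of zero columns. Then $P_b$ is *integral* if all its vertices are integral.

By the theorem of Hoffman and Kruskal [HK56], $P_b$ is integral for all $b\in\mathbb Z^m$ exactly when every nonsingular $n\times n$ submatrix of $A$ has determinant $\pm1$. Seymour's decomposition theorem [Sey80] turns this into a polynomial time test. Many systems fail the test, yet become integral once $b$ obeys a parity or balance condition.

**Example 1.1.** Let $n\ge3$ be odd and consider the system

$$x_i+x_{i+1}\le \beta_i,\qquad x_i\ge0\qquad (i\in\mathbb Z/n\mathbb Z).$$

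The only nonsingular $n\times n$ submatrix with determinant other than $\pm1$ consists of the first $n$ rows, and all entries of its inverse are $\pm\frac12$. Hence the polyhedron is integral for every $\beta\in\mathbb Z^n$ with even coordinate sum. The underlying matroid is a whirl, so no rescaling makes the matrix totally unimodular.

Henk, Köppe and Weismantel [HKW03] raised the general question of how to certify integrality for all $b$ in a lattice $\mathcal L\subseteq\mathbb Z^m$. By decomposing the polyhedra into Minkowski sums they reduced the question to finitely many right-hand sides. They also proved such a finiteness statement for total dual integrality. These results do not provide an efficient test. The finite sets come with no polynomial size bound, and both properties are coNP-hard to recognize even for a single system [PY90], [DFZ08].

Here we give polynomial time tests for a large class of lattices. The lattice is given by generators. Adding a vector of $A\mathbb Z^n$ to $b$ only translates $P_b$ by an integral vector, so the relevant object is the group

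$$G=\mathbb Z^m/(\mathcal L+A\mathbb Z^n).$$

We put

$$r=\operatorname{rank}G,\qquad t=\dim_{\mathbb F_2}G/2G. \tag{1.1}$$

Thus $t$ counts the factors in the Smith decomposition of $G$ that are infinite or have even order, and $r\le t$. The number $r$ is at most the codimension of $\mathcal L$, and $t$ is at most the codimension of the image of $\mathcal L$ in $\mathbb F_2^m$. In Example 1.1 we have $r=0$ and $t=1$. Below, poly denotes a polynomial in the binary input length whose degree is an absolute constant. All algorithms are deterministic.

**Application 1** is the integrality question.

**Theorem 1.1.** *Given $A$ and $\mathcal L$, one can decide in time $(m+1)^{t+r}\cdot\mathrm{poly}$ whether $P_b$ is integral for all $b\in\mathcal L$. If it is not, the algorithm returns some $b\in\mathcal L$ and a fractional vertex of $P_b$.*

*If no vertex of any $P_b$, $b\in\mathcal L$, has a coordinate with even denominator, then the least common denominator of all these vertices can be computed in time $(m+1)^{O(t)}\cdot\mathrm{poly}$.*

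The case $\mathcal L=\mathbb Z^m$ is the classical test. The theorem puts no restriction on the odd part of $G$, or on the orders of its cyclic factors.

**Application 2** concerns the dual side. Recall that $Ax\le b$ is *totally dual integral (TDI)* if $\min\{b^\intercal y:A^\intercal y=c,\ y\ge0\}$ has an integral optimal solution for each $c\in\mathbb Z^n$ for which the minimum exists.

**Theorem 1.2.** *For fixed $r$, one can decide in polynomial time whether $Ax\le b$ is TDI for all $b\in\mathcal L$.*

Both theorems can be stated directly in terms of conditions on $b$.

**Corollary 1.1.** *Fix $q$. Let $\mathcal M\subseteq\mathbb Z^m$ be given by at most $q$ homogeneous linear equations, weak inequalities and congruences, together with any number of homogeneous congruences with odd moduli. One can decide in polynomial time whether $P_b$ is integral for all $b\in\mathcal M$, and whether $Ax\le b$ is TDI for all $b\in\mathcal M$.*

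**Application 3** is to find the appropriate conditions on $b$ when only the matrix is given. Call a set $I$ of $n$ row indices a *basis* if the submatrix $A_I$ is nonsingular, and put

$$x_I(b)=A_I^{-1}b_I,\qquad \mathcal L(A)=\{b\in\mathbb Z^m: x_I(b)\in\mathbb Z^n\text{ for every basis }I\}.$$

Suppose that $\mathcal L$ has finite index $\delta$ and that $b\in\mathcal L$. Adding a large multiple of $\delta$ to each coordinate of $b$ outside $I$ keeps $b$ in $\mathcal L$ and makes $x_I(b)$ a vertex. Hence

$$P_b\text{ is integral for all }b\in\mathcal L\iff\mathcal L\subseteq\mathcal L(A)\qquad(\mathcal L\text{ of rank }m). \tag{1.2}$$

Let $t(A)$ be the number $t$ in (1.1) for the lattice $\mathcal L(A)$.

**Theorem 1.3.** *Given $A$ alone, one can compute a basis of the lattice $\mathcal L(A)$ in time $(m+1)^{O(t(A))}\cdot\mathrm{poly}$. Within the same bound one can compute the least positive integer $k$ such that $kP_b$ is integral for all $b\in\mathbb Z^m$, and a basis $I$ that maximizes $|\det A_I|$.*

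Consider a mixed integer linear program with constraints $Cz+Ax\le b$, where $z$ is integral and $x$ is continuous. If $b$ and the columns of $C$ lie in $\mathcal L(A)$, then $x$ may be declared integral without changing the optimal value. For bounded $t(A)$ this condition can now be checked in polynomial time. Criteria of this kind based on totally unimodular and $k$-regular matrices are given in [HW25].

Some restriction on the lattice is necessary.

**Proposition 1.1.** *The integrality question is coNP-hard for the lattices $\mathcal L=k\mathbb Z^m$, with $k$ given in binary. The TDI question is coNP-hard for $\mathcal L=\{0\}$.*

The second statement is Pap's theorem [Pap11]. A short proof of the first is included below.

The lattices $k\mathbb Z^m$ correspond to the $k$-regular matrices of Appa and Kotnyek [AK04]; see also [Lee89] and [ENV22]. Theorem 1.1 covers them for all odd $k$. It does not settle the case $\mathcal L=2\mathbb Z^m$, the recognition of half-integrality, because there $t$ is unbounded. We also do not know whether the exponent in Theorem 1.1 has to grow with $t$.

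The case $t=0$ rests on the classical fact that a rational representation of a binary matroid can be rescaled to a totally unimodular one [Tut58], [BL76]. Related recognition results concern unimodular matrices [Tru78], matrices with three values of subdeterminants [GSW21], and totally equimodular matrices of full row rank [GV26]. TDI and Hilbert basis tests are known in fixed dimension [CLS84] and in fixed codimension [DHS09]. We know of no earlier polynomial test for general $A$ and a lattice defined by even one equation or one congruence with even modulus.

Our approach decomposes the set of all vertices of the family into at most $(m+1)^{t+r}$ parts. If the family is integral, the determinants within each part contain the same power of 2. This forces the part to be a rescaled totally unimodular system, and the integrality of its exponentially many vertices is then determined by at most $m^2$ bases. Section 2 treats a single part, section 3 constructs the decomposition, and section 4 contains the proofs of the theorems.

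## 2. Intervals of bases

Let $E=\{1,\dots,m\}$, and let $a^e$ be the row of $A$ with index $e$. For a nonzero rational number $\lambda$, let $\nu(\lambda)$ be the exponent of 2 in $\lambda$. The *graph* of a matrix is the bipartite graph on its rows and columns whose edges are the nonzero entries. We use two facts about total unimodularity; see [Sch86, Chapters 19 and 20].

**Theorem 2.1.** *(a) (Seymour [Sey80], Truemper [Tru90]) Total unimodularity can be tested in polynomial time.*

*(b) (Gomory, see [Cam65]) If a $\{0,\pm1\}$-matrix is not totally unimodular, but all its proper submatrices are, then it is square and has determinant $\pm2$.*

The next lemma is an algorithmic form of the classical rescaling result mentioned above.

**Lemma 2.1.** *Given a rational matrix $D$, one can find in polynomial time either*

*(i) a nonsingular square submatrix $D'$ with $\nu(\det D')\ne0$, or*

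*(ii) nonzero rationals $\rho_i,\sigma_j$ and a totally unimodular matrix $M$ with $D_{ij}=\rho_iM_{ij}\sigma_j$ for all $i,j$.*

*Proof.* We may assume that $\nu(D_{ij})=0$ for all nonzero entries, since otherwise (i) holds. Choose a spanning forest of the graph of $D$. Working along the forest, choose $\rho_i,\sigma_j$ such that $M_{ij}=D_{ij}/(\rho_i\sigma_j)$ equals 1 on its edges and $\nu(\rho_i)=\nu(\sigma_j)=0$. Corresponding nonzero minors of $D$ and $M$ have the same value of $\nu$.

Let $H$ be the subgraph formed by the entries $\pm1$ of $M$. It contains the forest. Suppose that some nonzero entry $M_{ij}$ is not in $H$, and choose it so that the distance between $i$ and $j$ in $H$ is minimal. Together with the edge $ij$, a shortest path in $H$ from $i$ to $j$ forms a cycle. This cycle has no chord in the graph of $M$: a chord in $H$ would shorten the path, and a chord outside $H$ would contradict the choice of $ij$. The corresponding square submatrix therefore has determinant $\pm1\pm M_{ij}$. This number is nonzero, and its value of $\nu$ is positive. We obtain (i).

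Otherwise $M$ is a $\{0,\pm1\}$-matrix. If it is totally unimodular, we obtain (ii). If not, delete rows and columns as long as the matrix stays not totally unimodular. By Theorem 2.1 this takes polynomial time and ends with a submatrix of determinant $\pm2$, which gives (i). □

**Definition 2.1.** (a) For $N\subseteq K\subseteq E$, the *interval* $\mathcal B(N,K)$ is the set of all bases $I$ with $N\subseteq I\subseteq K$.

(b) A subset $\mathcal T$ of a set $\mathcal B$ of bases *generates* $\mathcal B$ if each of the linear maps $x_I:\mathbb R^m\to\mathbb R^n$, $I\in\mathcal B$, is an integral linear combination of the maps $x_{I'}$, $I'\in\mathcal T$.

The coefficients in (b) do not depend on the right-hand side. Thus, for every $b$, a common denominator of the points $x_{I'}(b)$, $I'\in\mathcal T$, is a common denominator of all points $x_I(b)$, $I\in\mathcal B$.

**Theorem 2.2.** *For a nonempty interval $\mathcal B=\mathcal B(N,K)$ one can find in polynomial time either*

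*(i) two bases $I,I'\in\mathcal B$ with $\nu(\det A_I)>\nu(\det A_{I'})$, or*

*(ii) a generating subset of $\mathcal B$ with at most $m^2$ elements, and positive rationals $\gamma$ and $w_e$, $e\in K$, such that $|\det A_I|=\gamma\prod_{e\in I}w_e$ for all $I\in\mathcal B$.*

*Proof.* Fix $I_0\in\mathcal B$ and put $R=K\setminus I_0$ and $C=I_0\setminus N$. For $j\in C$ let $d^j$ be the column of $A_{I_0}^{-1}$ with index $j$. Let $D$ be the matrix with entries $D_{ij}=a^id^j$ for $i\in R$, $j\in C$. The members of $\mathcal B$ are the sets

$$I=(I_0\setminus Y)\cup X,\qquad X\subseteq R,\quad Y\subseteq C,$$

for which $D_{XY}$ is square and nonsingular, and we have

$$|\det A_I|=|\det A_{I_0}|\cdot|\det D_{XY}|. \tag{2.1}$$

Apply Lemma 2.1 to $D$. By (2.1), its first outcome gives (i), with $I_0$ as one of the two bases. So assume that $D_{ij}=\rho_iM_{ij}\sigma_j$ with $M$ totally unimodular. The product formula follows from (2.1) with $w_i=|\rho_i|$ on $R$, $w_j=|\sigma_j|^{-1}$ on $C$, and $w_e=1$ on $N$.

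It remains to find the generating subset. For $i\in R$ put $s_i(b)=b_i-a^ix_{I_0}(b)$. A point $x_{I_0}(b)+\sum_{j\in Y}y_jd^j$ satisfies the constraints in $I_0\setminus Y$ with equality. It satisfies those in $X$ with equality exactly when $D_{XY}y=s_X(b)$. Consequently

$$x_I-x_{I_0}=\sum_{i\in X,\ j\in Y}(M_{XY}^{-1})_{ji}\,z_{ij},\qquad\text{where}\quad z_{ij}(b)=\frac{s_i(b)}{\rho_i\sigma_j}\,d^j. \tag{2.2}$$

Call a pair $(i,j)\in R\times C$ *linked* if $i$ and $j$ lie in the same component of the graph of $M$. The matrix $M_{XY}^{-1}$ is integral. Its entry $(j,i)$ vanishes unless $(i,j)$ is linked, because $M_{XY}$ is block diagonal with respect to the components. Hence every $x_I-x_{I_0}$ is an integral combination of the maps $z_{ij}$ of linked pairs.

For each linked pair choose a shortest path

$$j=j_1,\ i_1,\ j_2,\ i_2,\ \dots,\ j_p,\ i_p=i$$

in the graph of $M$. Put $X=\{i_1,\dots,i_p\}$ and $Y=\{j_1,\dots,j_p\}$. The path has no chords, so $M_{XY}$ has entries $\pm1$ on the diagonal and the superdiagonal, and zeros elsewhere. It therefore defines a basis $I_{ij}\in\mathcal B$. Its inverse is upper triangular, with all entries on and above the diagonal equal to $\pm1$. By (2.2),

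$$x_{I_{ij}}-x_{I_0}=\sum_{1\le\alpha\le\beta\le p}\pm\, z_{i_\beta j_\alpha}.$$

The term $(\alpha,\beta)=(1,p)$ is $\pm z_{ij}$. All other terms belong to linked pairs at a smaller distance. By induction on the distance, the map $z_{ij}$ of each linked pair is an integral combination of the differences $x_{I_{i'j'}}-x_{I_0}$. Thus $I_0$ and the bases $I_{ij}$ generate $\mathcal B$. Their number is at most $1+|R||C|\le m^2$. □

## 3. Decomposition of the vertex set

In this section we replace $\mathcal L$ by $\mathcal L+A\mathbb Z^n$, so that $G=\mathbb Z^m/\mathcal L$. Let $L$ be the linear hull of $\mathcal L$. We write $g_e\in G$ and $\bar g_e\in\mathbb R^m/L$ for the classes of the $e$-th unit vector. The space $\mathbb R^m/L$ has dimension $r$.

**Definition 3.1.** A set $J\subseteq E$ is *positive* if it is the support of a nonnegative vector in $L$. Equivalently, $\sum_{e\in J}\lambda_e\bar g_e=0$ for suitable $\lambda_e>0$. The set $J$ is *free* if $A_{E\setminus J}$ has rank $n$.

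The empty set is positive and free. If $x$ is a vertex of $P_b$ with $b\in\mathcal L$, then the support of the slack vector $b-Ax$ is positive and free. Positivity can be decided by linear programming. For a positive set, scaling a rational solution gives, in polynomial time, a nonnegative vector of $\mathcal L$ with that support.

**Lemma 3.1.** *(a) If $J$ is positive and $T_1\subseteq J$, then there is a positive set $T$ with $T_1\subseteq T\subseteq J$ and $|T|\le|T_1|+r$.*

*(b) If $T$ is positive, $T\subseteq J$, and $\bar g_e\in\operatorname{lin}\{\bar g_f:f\in T\}$ for all $e\in J$, then $J$ is positive.*

*Proof.* (a) The cone generated by the vectors $\bar g_e$, $e\in J$, is a linear space. By Carathéodory's theorem, $-\sum_{e\in T_1}\bar g_e$ is a positive combination of at most $r$ of these vectors. Add their indices to $T_1$.

(b) Write $-\sum_{e\in J\setminus T}\bar g_e$ as a linear combination of the vectors $\bar g_f$, $f\in T$. Adding a large multiple of a positive relation on $T$ makes all coefficients positive. □

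**Definition 3.2.** A *seed* is a positive free set $T$ with $|T|\le t+r$. For a seed $T$ let

$$F_T=\{e\in E:\ \text{the class of }g_e\text{ in }G/\langle g_f:f\in T\rangle\text{ has finite odd order}\}.$$

Fix a maximal set $N_T\subseteq E\setminus F_T$ of linearly independent rows of $A$, and put

$$\mathcal B_T=\mathcal B\big(N_T,\ N_T\cup(F_T\setminus T)\big),\qquad \mathcal L_T=\{b\in\mathcal L:\ b_{E\setminus F_T}\in A_{E\setminus F_T}\mathbb R^n\}.$$

Note that $T\subseteq F_T$, and that $\mathcal B_T$ is nonempty because $T$ is free. For every $e\in F_T\setminus T$ there is a vector

$$u^e\in\mathcal L\quad\text{with}\quad\operatorname{supp}u^e\subseteq T\cup\{e\}\quad\text{and}\quad u^e_e\text{ odd}. \tag{3.1}$$

It vanishes outside $F_T$ and so belongs to $\mathcal L_T$. The set $F_T$, the vectors $u^e$ and a basis of $\mathcal L_T$ can be computed in polynomial time by means of Hermite normal forms [Sch86, Chapter 5].

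**Example 3.1.** In Example 1.1 we have $G=\mathbb Z/2\mathbb Z$. The class $g_e$ is nonzero exactly for the $n$ constraints of the cycle. For $T=\emptyset$, the interval $\mathcal B_T$ consists of the single basis of determinant $\pm2$. If $T$ is one constraint of the cycle, then $F_T=E$, and $\mathcal B_T$ consists of all bases that omit this constraint. These are the bases of a totally unimodular system.

The seeds describe the vertices of the whole family, and the description involves no feasibility conditions.

**Theorem 3.1.** *(a) Every vertex of every $P_b$, $b\in\mathcal L$, has the form $x_I(b)$, where $I\in\mathcal B_T$ and $b\in\mathcal L_T$ for some seed $T$.*

*(b) Conversely, given a seed $T$, a basis $I\in\mathcal B_T$ and $b\in\mathcal L_T$, one can compute in polynomial time a vector $b'\in\mathcal L$ such that $x_I(b)$ is a vertex of $P_{b'}$.*

*(c) If $r=0$, then every basis of $A$ belongs to $\mathcal B_T$ for some seed $T$.*

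*Proof.* We first show that for every positive free set $J$ there is a seed $T$ with

$$T\subseteq J\subseteq F_T. \tag{3.2}$$

Let $\Gamma=\langle g_e:e\in J\rangle$. For any finitely generated abelian group $\Gamma$ we have

$$\dim_{\mathbb F_2}\Gamma/2\Gamma=\operatorname{rank}\Gamma+\dim_{\mathbb F_2}\{g\in\Gamma:2g=0\}.$$

Neither term increases when one passes to a subgroup. Hence $\dim_{\mathbb F_2}\Gamma/2\Gamma\le t$, and there is a set $T_1\subseteq J$ with $|T_1|\le t$ whose classes span $\Gamma/2\Gamma$. The finitely generated group $Q=\Gamma/\langle g_e:e\in T_1\rangle$ satisfies $2Q=Q$, so it is finite of odd order. By Lemma 3.1(a), extend $T_1$ to a positive set $T\subseteq J$ with $|T|\le t+r$. Subsets of free sets are free. Thus $T$ is a seed, and it satisfies (3.2).

(a) Let $x$ be a vertex of $P_b$, let $J$ be the support of $b-Ax$, and choose $T$ as in (3.2). All constraints outside $F_T$ are tight at $x$, so $b\in\mathcal L_T$. Extend $N_T$ to a basis $I$ by constraints that are tight at $x$. The added indices lie in $F_T$ by the maximality of $N_T$, and they avoid $J\supseteq T$. Hence $I\in\mathcal B_T$ and $x=x_I(b)$.

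(b) The equations $a^ex=b_e$, $e\notin F_T$, are consistent, so they follow from those with $e\in N_T$. The slack vector $b-Ax_I(b)$ is therefore supported in $F_T\setminus I$. This set contains $T$, and it is positive by (3.1) and Lemma 3.1(b). Let $v\in\mathcal L$ be nonnegative with support $F_T\setminus I$, and put $b'=b+\mu v$ for a sufficiently large integer $\mu$. Then $x_I(b')=x_I(b)$, and this point lies in $P_{b'}$.

(c) If $r=0$, every set is positive. Given a basis $I$, apply (3.2) to $J=E\setminus I$. Then $E\setminus F_T\subseteq I$, so $N_T=E\setminus F_T$ and $I\in\mathcal B_T$. □

The last ingredient shows that the first outcome of Theorem 2.2 cannot occur in an integral family.

**Lemma 3.2.** *Let $T$ be a seed and let $I,I'\in\mathcal B_T$ satisfy $\nu(\det A_I)>\nu(\det A_{I'})$. Then, for some $e\in I\setminus N_T$, the point $x_I(u^e)$ has a coordinate with even denominator.*

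*Proof.* Let $d^e$ be the column of $A_I^{-1}$ with index $e$. Since $I\cap T=\emptyset$, (3.1) gives $x_I(u^e)=u^e_e\,d^e$ for $e\in I\setminus N_T$. Suppose that the assertion fails. As $u^e_e$ is odd, all these columns $d^e$ then have odd denominators.

The rows of $A_{I'}A_I^{-1}$ with index in $N_T$ are the corresponding unit vectors. Therefore

$$\frac{\det A_{I'}}{\det A_I}=\pm\det\big(a^fd^e\big)_{f\in I'\setminus N_T,\ e\in I\setminus N_T}.$$

The right-hand side has an odd denominator. This contradicts $\nu(\det A_I)>\nu(\det A_{I'})$. □

## 4. Proofs of the Theorems

The preceding two sections combine as follows.

**Algorithm 4.1** (Integrality test).

**input** $A$ and $\mathcal L$;

1. Replace $\mathcal L$ by $\mathcal L+A\mathbb Z^n$. Compute $r$ and $t$, and list all seeds.
2. For each seed $T$, apply Theorem 2.2 to $\mathcal B_T$. If outcome (i) occurs, **return** the fractional point $x_I(u^e)$ of Lemma 3.2. Otherwise let $\mathcal T_T$ be the generating subset obtained.
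3. For each seed $T$, each $I\in\mathcal T_T$ and each $b$ in a basis of $\mathcal L_T$, compute $x_I(b)$. If one of these points is fractional, **return** it.
4. **return** "integral".

*Proof of Theorem 1.1.* Any point returned has the form $x_I(b)$ with $I\in\mathcal B_T$ and $b\in\mathcal L_T$. By Theorem 3.1(b) it is a vertex of a computable member $P_{b'}$ of the enlarged family. Write $b'=l+Az$, with $l$ in the original lattice and $z\in\mathbb Z^n$. Then $x_I(b)-z$ is a vertex of $P_l$ with the same denominators. In particular, a negative answer is correct.

Suppose that step 2 is completed without returning a point. By Theorem 3.1(a) and Definition 2.1(b), every vertex of the family is an integral combination of the points listed in step 3. Hence the answer "integral" is correct. The listed points are themselves vertices of the enlarged family, so their least common denominator equals that of all vertices. If no vertex has an even denominator, then step 2 is completed, by Lemma 3.2 and Theorem 3.1(b). This proves the second assertion.

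There are at most $(m+1)^{t+r}$ subsets of $E$ with at most $t+r$ elements, and the work for each is polynomial. The least common denominator can be computed in time polynomial in the total size of the list in step 3. □

For Theorem 1.2, call a finite family of integral vectors *generating* if every integral vector in its positive hull is a nonnegative integral combination of its members. We apply the same term to a set $S\subseteq E$ if the rows $a^e$, $e\in S$, are generating.

**Theorem 4.1** (Giles and Pulleyblank [GP79]; see [Sch86, Section 22.3]). *The system $Ax\le b$ is TDI if and only if, at each vertex of $P_b$, the set of tight constraints is generating.*

The *nullity* of a family of vectors is its cardinality minus its rank. The following lemma is essentially the normality test of [DHS09]. We include the argument in the form that we need.

**Lemma 4.1.** *For families of bounded nullity, one can decide in polynomial time whether the family is generating.*

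*Proof.* Let $v^1,\dots,v^p$ have nullity $d$. Let the columns of $W\in\mathbb Z^{p\times d}$ be a basis of the lattice of integral relations among them. A necessary condition is that the $v^i$ generate, as a group, all integral points of their linear hull. This is tested by a Hermite normal form. Given this condition, the family is generating if and only if, for all $y\in\mathbb Z^p$,

$$W\lambda\le y\text{ has a real solution}\ \Longrightarrow\ W\lambda\le y\text{ has an integral solution}. \tag{4.1}$$

By Doignon's theorem [Doi73], a system in $d$ variables without an integral solution has a subsystem of at most $2^d$ inequalities without one. Conversely, a counterexample to (4.1) for a row submatrix extends to $W$ if the remaining entries of $y$ are chosen large. It therefore suffices to check (4.1) for the polynomially many submatrices $W'$ with at most $2^d$ rows.

For each such $W'$, Fourier–Motzkin elimination yields the cone $Q$ of right-hand sides for which a real solution exists. It remains to decide whether for every integral $y'\in Q$ there is an integral $\lambda$ with $W'\lambda\le y'$. When the dimensions of $y'$ and $\lambda$ are fixed, such a sentence can be decided in polynomial time [Kan90], [ES08]. □

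*Proof of Theorem 1.2.* Integral translations preserve the TDI property, so we may again assume $A\mathbb Z^n\subseteq\mathcal L$. Call $S\subseteq E$ *tight* if $E\setminus S$ is positive and free. These are exactly the sets of tight constraints at vertices of the family. Indeed, for a tight set $S$ and a nonnegative $b\in\mathcal L$ with support $E\setminus S$, the origin is such a vertex. By Theorem 4.1, we must decide whether all tight sets are generating.

*Step 1: It suffices to consider the inclusionwise minimal tight sets.* Let $S$ be tight, and let $b\in L$ be nonnegative with support $E\setminus S$. Let $b'\in L$ be any nonnegative vector. The polyhedron $\{x:A_Sx\le b'_S\}$ is nonempty and pointed. Let $x^*$ be one of its vertices, and let $S^*\subseteq S$ be the set of its constraints that hold with equality at $x^*$. For large $\mu$, the vector $b'-Ax^*+\mu b\in L$ is nonnegative with support $E\setminus S^*$. So $S^*$ is tight.

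Suppose that $S$ properly contains a tight set $S'$, and choose $b'$ with support $E\setminus S'$. Then $S^*\ne S$ for every vertex $x^*$. Otherwise $A_{S'}x^*=0$, which gives $x^*=0$ and $b'_S=0$, a contradiction. By linear programming duality, each vector in the cone of the rows of $S$ lies in the cone of one of the sets $S^*$. The claim follows by induction on $|S|$.

If $S$ is minimal, the same construction must give $S^*=S$. Thus

$$b'_S\in A_S\mathbb R^n\quad\text{for every minimal tight }S\text{ and every nonnegative }b'\in L. \tag{4.2}$$

*Step 2: Minimal tight sets have bounded nullity modulo a fixed subspace.* Unions of positive sets are positive. Let $E_0$ be the complement of the largest positive set. It can be computed by linear programming, and it is contained in every tight set. By Tucker's strict complementarity theorem, there is a nonnegative integral $y\in L^\perp$ with support $E_0$. Since $A\mathbb R^n\subseteq L$, we have $y^\intercal A=0$. Hence the rows of $E_0$ positively span their linear hull $U$, and their nonnegative integral combinations form a group.

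Let $S$ be minimal tight. The space $L_0=\{b\in L:b_{E_0}=0\}$ contains a vector that is positive outside $E_0$, so it is spanned by nonnegative vectors. Its codimension in $\mathbb R^{E\setminus E_0}$ is at most $r$. By (4.2), its projection to the coordinates $S\setminus E_0$ is contained in

$$\{A_{S\setminus E_0}x:\ A_{E_0}x=0\}.$$

This has two consequences. First, the rows of $S\setminus E_0$, taken modulo $U$, have nullity at most $r$. Second, some $x$ satisfies $A_{E_0}x=0$ and $A_{S\setminus E_0}x>0$. A nonnegative combination of the rows of $S$ that lies in $U$ therefore uses only rows of $E_0$.

Minimal tight sets exist, because $E$ is tight. A positive answer thus requires that the rows of $E_0$ generate the group $U\cap\mathbb Z^n$. We check this and assume it from now on. Then a set $S\supseteq E_0$ is generating if and only if the images of the rows of $S\setminus E_0$ in the lattice $\mathbb Z^n/(U\cap\mathbb Z^n)$ are generating.

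*Step 3: The minimal tight sets fall into polynomially many classes.* For a positive free set $T$ with $|T|\le2r$, put

$$S_T=\{e\in E:\bar g_e\notin\operatorname{lin}\{\bar g_f:f\in T\}\},\qquad U_T=\operatorname{lin}\{a^e:e\in S_T\}.$$

Let $\mathcal S_T$ consist of the sets $S_T\cup Z$, where $Z\subseteq E\setminus(S_T\cup T)$ and the rows of $Z$ form a basis of $\mathbb R^n/U_T$. This class is nonempty because $T$ is free. By Lemma 3.1(b), its members are tight and $E_0\subseteq S_T$.

Every minimal tight set $S$ lies in some $\mathcal S_T$. To see this, choose $T_1\subseteq E\setminus S$ indexing a basis of $\operatorname{lin}\{\bar g_e:e\notin S\}$, and extend it to $T$ by Lemma 3.1(a). Then $S_T\subseteq S\subseteq E\setminus T$. So $S$ contains a member of $\mathcal S_T$, and it equals that member by minimality. By Step 2, the rows of $S_T\setminus E_0$ have nullity at most $r$ modulo $U$. We may therefore discard all $T$ that violate this bound.

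*Step 4: Each remaining class can be tested.* A set $S_T\cup Z\in\mathcal S_T$ is generating if and only if

(i) $S_T$ is generating, and

(ii) the rows of $Z$ form a basis of the lattice $\mathbb Z^n/(U_T\cap\mathbb Z^n)$.

Condition (i) is necessary because a combination that lies in $U_T$ has zero coefficients on $Z$. Condition (ii) is necessary because the integral points of a full-dimensional cone generate $\mathbb Z^n$ as a group. Conversely, write an integral point of the cone as a nonnegative real combination. By (ii) its coefficients on $Z$ are integers, and (i) applies to the remainder.

Condition (i) is decided by Step 2 and Lemma 4.1. To decide (ii) for all $Z$ at once, first check it for a single $Z$. Then express the rows of $E\setminus(S_T\cup T)$, taken modulo $U_T$, in this lattice basis. The resulting matrix contains an identity matrix, so (ii) holds for all $Z$ exactly when the matrix is totally unimodular. There are at most $(m+1)^{2r}$ classes, and the theorem follows. □

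*Proof of Corollary 1.1.* For each inequality $c^\intercal b\ge0$, with $c$ integral, append a zero row to $A$. Give it a new right-hand side $b_0$, and replace the inequality by the equation $b_0=c^\intercal b$. If the inequalities hold, the new rows affect neither property. Otherwise the polyhedron is empty, and both properties hold vacuously.

The right-hand sides now form a lattice, whose generators can be computed in polynomial time. The quotient by this lattice embeds in a product of cyclic groups, at most $q$ of which are infinite or of even order. Hence $r\le t\le q$, and Theorems 1.1 and 1.2 apply. □

*Proof of Theorem 1.3.* For a basis $I$ let

$$\Lambda_I=\{b\in\mathbb Z^m:\ \text{all coordinates of }x_I(b)\text{ have odd denominators}\}.$$

Then $\Lambda_I\supseteq\mathcal L(A)\supseteq A\mathbb Z^n$. By Hadamard's inequality there is a polynomially bounded integer $h$ such that $2^h\mathbb Z^m\subseteq\Lambda_I$ for all $I$.

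Start with $\mathcal L=\mathbb Z^m$ and run steps 1 and 2 of Algorithm 4.1. If step 2 returns a point $x_I(u^e)$, then $u^e\in\mathcal L\setminus\Lambda_I$. In this case replace $\mathcal L$ by $\mathcal L\cap\Lambda_I$ and start again.

Every lattice encountered contains $\mathcal L(A)$, so it has $r=0$ and $t\le t(A)$. It also contains $2^h\mathbb Z^m$, so its Hermite normal form has polynomial size. Each replacement at least doubles the index, and hence there are at most $hm$ replacements.

When step 2 is finally completed, Theorem 3.1(c) shows that the union $\mathcal T$ of the sets $\mathcal T_T$ generates the set of all bases. Therefore

$$\mathcal L(A)=\{b\in\mathbb Z^m:\ x_I(b)\in\mathbb Z^n\text{ for all }I\in\mathcal T\}.$$

This is a system of congruences of size $(m+1)^{t(A)}\cdot\mathrm{poly}$. A basis of its solution lattice can be computed in time polynomial in that size. By (1.2), the least admissible $k$ is the exponent of the finite group $\mathbb Z^m/\mathcal L(A)$.

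Finally, each interval $\mathcal B_T$ is the set of bases of a matroid. By the product formula of Theorem 2.2, the greedy algorithm maximizes $|\det A_I|$ on it. The best result over all seeds is a global maximum. □

*Proof of Proposition 1.1.* Deciding whether $Ax\le0$ is TDI is coNP-hard by [Pap11]. For the integrality question we reduce from the directed Hamiltonian cycle problem. We may assume that the digraph is connected. After replacing one vertex by a directed path, we may also assume that its number $p$ of vertices is prime.

Let $B$ be the arc–vertex incidence matrix with one column deleted, and put

$$A=\begin{pmatrix}B&\mathbf 1\\0&1\end{pmatrix},\qquad k=(p-1)!.$$

A basis that contains the last row has determinant $\pm1$. Any other basis corresponds to a connected spanning subgraph with exactly one cycle. Expansion along the last column shows that its determinant is, up to sign, the number of forward arcs on this cycle minus the number of backward arcs. So all determinants have absolute value at most $p$, and the value $p$ occurs exactly when there is a directed Hamiltonian cycle.

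If there is no such cycle, then every $\det A_I$ divides $k$, and $k\mathbb Z^m\subseteq\mathcal L(A)$. If $|\det A_I|=p$, then $kA_I^{-1}$ has the non-integral determinant $\pm k^p/p$, and $k\mathbb Z^m\not\subseteq\mathcal L(A)$. The claim follows from (1.2). □

## References

[AK04] G. Appa and B. Kotnyek, *Rational and integral $k$-regular matrices*, Discrete Math. **275** (2004), 1–15.

[BL76] T. Brylawski and D. Lucas, *Uniquely representable combinatorial geometries*, Teorie Combinatorie (Rome, 1973), Accademia Nazionale dei Lincei, 1976, 83–104.

[Cam65] P. Camion, *Characterization of totally unimodular matrices*, Proc. Amer. Math. Soc. **16** (1965), 1068–1073.

[CLS84] W. Cook, L. Lovász, and A. Schrijver, *A polynomial-time test for total dual integrality in fixed dimension*, Math. Programming Study **22** (1984), 64–69.

[DFZ08] G. Ding, L. Feng, and W. Zang, *The complexity of recognizing linear systems with certain integrality properties*, Math. Program. **114** (2008), 321–334.

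[DHS09] P. Dueck, S. Hoşten, and B. Sturmfels, *Normal toric ideals of low codimension*, J. Pure Appl. Algebra **213** (2009), 1636–1641.

[Doi73] J.-P. Doignon, *Convexity in cristallographical lattices*, J. Geometry **3** (1973), 71–85.

[ENV22] F. Ekbatani, B. Natura, and L. A. Végh, *Circuit imbalance measures and linear programming*, Surveys in Combinatorics 2022; arXiv:2108.03616.

[ES08] F. Eisenbrand and G. Shmonin, *Parametric integer programming in fixed dimension*, Math. Oper. Res. **33** (2008), 839–850.

[GP79] R. Giles and W. R. Pulleyblank, *Total dual integrality and integer polyhedra*, Linear Algebra Appl. **25** (1979), 191–196.

[GSW21] C. Glanzer, I. Stallknecht, and R. Weismantel, *On the recognition of $\{a,b,c\}$-modular matrices*, Proc. IPCO 2021, 238–251.

[GV26] R. Grappe and M. Vallée, *Totally equimodular matrices: polarity and recognition*, arXiv:2612.08847 (2026).

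[HK56] A. J. Hoffman and J. B. Kruskal, *Integral boundary points of convex polyhedra*, Linear Inequalities and Related Systems, Princeton University Press, 1956, 223–246.

[HKW03] M. Henk, M. Köppe, and R. Weismantel, *Integral decomposition of polyhedra and some applications in mixed integer programming*, Math. Program. **94** (2003), 193–206.

[HW25] R. van der Hulst and M. Walter, *Implied integrality in mixed-integer optimization*, arXiv:2504.07209 (2025).

[Kan90] R. Kannan, *Test sets for integer programs, $\forall\exists$ sentences*, Polyhedral Combinatorics, DIMACS Series **1** (1990), 39–47.

[Lee89] J. Lee, *Subspaces with well-scaled frames*, Linear Algebra Appl. **114/115** (1989), 21–56.

[Pap11] J. Pap, *Recognizing conic TDI systems is hard*, Math. Program. **128** (2011), 43–48.

[PY90] C. H. Papadimitriou and M. Yannakakis, *On recognizing integer polyhedra*, Combinatorica **10** (1990), 107–109.

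[Sch86] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[Sey80] P. D. Seymour, *Decomposition of regular matroids*, J. Combin. Theory Ser. B **28** (1980), 305–359.

[Tru78] K. Truemper, *Algebraic characterizations of unimodular matrices*, SIAM J. Appl. Math. **35** (1978), 328–332.

[Tru90] K. Truemper, *A decomposition theory for matroids. V. Testing of matrix total unimodularity*, J. Combin. Theory Ser. B **49** (1990), 241–281.

[Tut58] W. T. Tutte, *A homotopy theorem for matroids, I, II*, Trans. Amer. Math. Soc. **88** (1958), 144–174.
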